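# Learning To Be Imperfect from Almost Everywhere: The Ultimatum Minigame with an Investment Stage

Claude

*Autonomous unpublished manuscript*

Gale, Binmore, and Samuelson showed that noisy replicator dynamics can have an imperfect attractor alongside the subgame-perfect one. We show that the imperfect attractor can stand alone. We add an investment stage to a two-offer ultimatum game and assign one population to each of the three moves. If the low offer is small and explicit inequalities hold, then at all sufficiently small noise levels almost every trajectory converges to a rest point near an outcome that is not subgame-perfect. The noise may be uniform and equal across populations. Only a curve of initial conditions leads to the backward-induction outcome, and no generic game of perfect information allows less. The stationary distribution of the underlying imitation process also selects the imperfect outcome, when populations grow large before the noise vanishes. *Journal of Economic Literature* Classification Numbers: C72, C73.

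## 1. A Hold-Up Game

Suppose that a pie must be paid for before it can be divided. Player 0 either stays *Out* or goes *In* at a cost $c$. If he goes in, player I makes a high offer ($H$), which is accepted, or a low offer ($L$), which player II may accept ($Y$) or refuse ($N$). The payoffs are:

| Outcome | Player 0 | Player I | Player II |
|---|---|---|---|
| *Out* | $0$ | $0$ | $0$ |
| *In*, $H$ | $1-c$ | $h$ | $1$ |
| *In*, $L$, $Y$ | $b-c$ | $A$ | $\varepsilon$ |
| *In*, $L$, $N$ | $-c$ | $0$ | $0$ |

Here $0<h<A$, $\varepsilon>0$, and $|b|\le 2\varepsilon<c<1$. Backward induction prescribes $Y$, then $L$, and hence *Out*. The outcome (*In*, $H$) is supported by Nash equilibria in which low offers would often be refused. When $b=\varepsilon$, $h=P-1$, and $A=P-\varepsilon$, players 0 and II are two agents of an investor who creates a pie of size $P$ and is then offered $1$ or $\varepsilon$. We call this case the *Hold-Up Minigame*.

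The subgame after *In* has the form of the Ultimatum Minigame of Gale, Binmore, and Samuelson (1995). They proved that arbitrarily small noise can give the replicator dynamics an attractor near the high offer. Their conclusion has two important qualifications. The subgame-perfect equilibrium remains an attractor, so the prediction depends on initial conditions. They also expected subgame perfection to return in the "ultralong run," when random shocks have had time to move the system between basins of attraction.

This paper shows that one extra move can remove both qualifications.

Earlier work goes part of the way. Binmore and Samuelson (1999) give general conditions under which noise, or drift, stabilizes a component of Nash equilibria locally. Nöldeke and Samuelson (1993) show that imperfect behavior can survive together with subgame-perfect behavior in a stochastic model. Cressman and Schlag (1998) show that the backward-induction component can fail to be asymptotically stable under the noiseless replicator dynamics. Our game borrows from the examples in these last two papers the idea that changes off the equilibrium path can tempt the first mover to leave it. For hold-up with ultimatum bargaining, Ellingsen and Robles (2002) find that stochastic stability does not single out efficient investment, and Carpenter and Matthews (2013) show that a norm rewarding sunk costs can evolve. We know of no earlier example of a generic perfect-information game in which small uniform noise selects an imperfect outcome from almost every initial condition.

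For the ultralong run, the leading result points the other way. Hart (2002), who also assigns one population to each move, proves that backward induction is selected when mutations are rare and populations large, with mutations per generation bounded away from zero. See also Kuzmics (2004) and Gorodeisky (2006). Xu (2013) obtains instability results in regimes where mutations per generation stay bounded. Our order of limits is one that Hart allows. The difference is that his selection pressure does not fade as payoff differences shrink, whereas the pressure of imitation does.

Section 2 states the main result, and Sections 3 and 4 prove it. Section 5 treats the ultralong run. Section 6 shows that neither the number of binary moves nor the dimension of the set leading to backward induction can be reduced.

## 2. Noisy Learning

Let $p$, $x$, and $y$ be the fractions of the three populations playing *In*, $H$, and $Y$. Write

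$$d=c-x-b(1-x)y,\qquad w=h-Ay.$$

Thus $d$ is the advantage of *Out* over *In*, and $w$ is the advantage of $H$ over $L$ once the subgame is reached. The latter vanishes at $\bar y=h/A$. The noisy replicator dynamics on $[0,1]^3$ are

$$\begin{aligned}
\dot p&=-p(1-p)\,d+\delta(\theta_0-p),\\
\dot x&=p\,x(1-x)\,w+\kappa_1\delta(\theta_1-x),\\
\dot y&=\varepsilon p(1-x)\,y(1-y)+\kappa_2\delta(\theta_2-y).
\end{aligned}\tag{1}$$

The noise levels are $\delta$, $\kappa_1\delta$, and $\kappa_2\delta$, all positive. The mistake probabilities $\theta_i$ lie in $(0,1)$. We call the noise *uniform and equal* if every $\theta_i=\frac12$ and $\kappa_1=\kappa_2=1$. (Gale *et al.* also consider multiplying the selection terms by one minus the noise level. With equal noise, this only rescales time and $\delta$.)

We assume throughout that $\theta_1<c$. Put $w_0=h-A\theta_2$ and

$$T=\frac{\kappa_1}{\theta_0}\Big(\sqrt{c(1-\theta_1)}-\sqrt{\theta_1(1-c)}\Big)^2 .$$

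We distinguish two cases:

Case 1: $w_0<T$.

Case 2: $w_0>T$.

**PROPOSITION 1.** *Let $\mathcal K$ be a compact set of parameters $(c,h,A,\theta_0,\theta_1,\theta_2,\kappa_1,\kappa_2)$ satisfying the assumptions above, all in the same case. For every sufficiently small $\varepsilon>0$ there is a $\bar\delta>0$ such that the following holds for all parameters in $\mathcal K$, all $|b|\le2\varepsilon$, and all $\delta\in(0,\bar\delta)$.*

*In Case 1, the system (1) has a hyperbolic sink at which $p\to0$ as $\delta\to0$.*

*In Case 2, it has exactly three rest points, all hyperbolic, and every trajectory converges to one of them. They are:*

- *a sink $E$, at which $p,x\to1$ as $\delta\to0$;*
- *a saddle $F$ with a two-dimensional stable manifold, at which also $p,x\to1$;*
- *a saddle $Q$ with a one-dimensional stable manifold, at which $p\to0$.*

*In particular, in Case 2 the basin of $E$ is open, dense, and of full Lebesgue measure.*

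The dynamics depend only on payoff differences. After time is rescaled, every game near one of ours with $|b|<2\varepsilon$ again yields (1). The conclusion of Case 2 therefore holds on an open set of payoffs.

**COROLLARY.** *In the Hold-Up Minigame, with $\varepsilon$ and then $\delta$ sufficiently small, the conclusion of Case 2 holds:*

(i) *under uniform and equal noise, if $c>\frac12$ and $P>4-4\sqrt{c(1-c)}$;*

(ii) *simultaneously for all $(\theta_0,\theta_1,\theta_2,\kappa_1,\kappa_2)$ in any given compact subset of $(0,1)^3\times(0,\infty)^2$, if $c$ and $P$ are suitably chosen.*

*Proof.* Let $h=P-1$ and let $A$ range over $[P-\frac12,P]$, so that $w_0\ge(1-\theta_2)P-1$. In (i), $T=1-2\sqrt{c(1-c)}$. In (ii), take $c$ above every $\theta_1$, take $P$ large, and use $T\le\kappa_1/\theta_0$. ∎

For example, (i) applies after rescaling to a pie of 40, a high offer of 16, and a cost of 12. With $c$ near $\frac12$, the high offer can be any share below one half.

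The intuition is as follows. While investors stay out, responders get little practice, and noise restores their readiness to refuse. The few investors who enter by mistake then teach proposers to make high offers. In Case 2 this continues until investment pays.

One might expect the process to stall where investment just breaks even, and $Q$ is indeed such a point. But near $Q$, a rise in high offers lets mistaken investors persist longer, which speeds up the proposers' learning and raises offers further. The main task is to show that this instability cannot produce perpetual cycles of entry and exit.

## 3. The Rest Points

Positive constants $C,k,C_i,k_i$, and those implicit in $O(\cdot)$, depend only on $\mathcal K$. We first take $\varepsilon$ small, and then $\delta$ as small as needed given $\varepsilon$. In particular, $\delta e^{1/\varepsilon}\le\varepsilon$. A term $o(1)$ tends to zero uniformly as $\varepsilon\to0$. We fix $\eta=\varepsilon^{1/5}$ and $\hat x=(1+c)/2$.

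The vector field points strictly inward on the boundary, so we work in the open cube. Let $\rho=\delta/p$, the noise per play of the subgame. Define

$$g=\theta_0\rho-\frac{(1-\theta_0)\delta}{1-p},\qquad m(x)=\frac{\kappa_1(x-\theta_1)}{x(1-x)},\qquad n(y)=\frac{\kappa_2(y-\theta_2)}{y(1-y)}.$$

The functions $m$ and $n$ are increasing. Always $g\le\theta_0\rho$, and $g\ge\theta_0\rho-2\delta$ when $\rho\ge2\delta$.

Let a prime denote differentiation in the time $s$ given by $ds=p\,dt$, and put $\Lambda=-\log(1-p)$. Then (1) becomes

$$\Lambda'=g-d,\qquad x'=x(1-x)\big(w-\rho m\big),\qquad y'=y(1-y)\big(\varepsilon(1-x)-\rho n\big).\tag{2}$$

In the original time, we also have

$$\dot\rho=(\rho-\delta)(d-g).\tag{3}$$

The threshold $T$ comes from the function

$$f(x)=\frac{(c-x)m(x)}{\theta_0}=\frac{\kappa_1}{\theta_0}\Big(1-\frac{c\theta_1}{x}-\frac{(1-c)(1-\theta_1)}{1-x}\Big).$$

It is strictly concave on $(0,1)$, tends to $-\infty$ at $0$, and attains its maximum $T$ in $(\theta_1,c)$.

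The *reduced system* consists of the last two equations of (2), with $\rho$ replaced by $d/\theta_0$.

**LEMMA 1.** *Suppose the reduced system has a hyperbolic rest point with $d>0$. For small $\delta$, (1) has a hyperbolic rest point with the same number of unstable eigenvalues. As $\delta\to0$, its coordinates $(x,y)$ tend to the given point and $\rho\to d/\theta_0$.*

*Proof.* In the coordinates $(\rho,x,y)$, equation (3) reads $\delta\rho'=\rho(\rho-\delta)(d-g)$. The right side is smooth at $\delta=0$, where it equals $\rho^2(d-\theta_0\rho)$. The implicit function theorem supplies the rest point.

Let $J$ be its Jacobian in $s$-time, and let $J_0$ be that of the reduced system. Taking a Schur complement gives
$$\delta\det(J-\lambda I)\to-\theta_0\rho^2\det(J_0-\lambda I).$$
So two eigenvalues of $J$ tend to those of $J_0$. The trace shows that the third tends to $-\infty$. The argument is uniform over compact families. ∎

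**LEMMA 2.** *In Case 1, (1) has a hyperbolic sink with $p=O(\delta)$. In Case 2, it has a hyperbolic rest point $Q$ with two unstable eigenvalues, at which $x_Q=c+O(\varepsilon)$, $y_Q=\bar y+O(\varepsilon)$, and $k\varepsilon\le\rho_Q\le C\varepsilon$.*

*Proof.* Consider first the reduced system at $\varepsilon=b=0$.

In Case 1, there is an $x_0<c$ at which $f=w_0$ and $f$ has positive slope. Then $(x_0,\theta_2)$ is a rest point whose Jacobian is triangular with negative diagonal. This sink persists for small $\varepsilon$, and Lemma 1 applies.

In Case 2, $w_0>0$, so $\bar y>\theta_2$. The point $(c,\bar y)$ is a rest point with Jacobian

$$\begin{pmatrix}\kappa_1(c-\theta_1)/\theta_0&-Ac(1-c)\\ \kappa_2(\bar y-\theta_2)/\theta_0&0\end{pmatrix}.$$

The trace and determinant are positive. For small $\varepsilon$, there is therefore a source within $O(\varepsilon)$ of $(c,\bar y)$. At this source $d/\theta_0=\varepsilon(1-x)/n(y)>0$, and Lemma 1 applies. ∎

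From now on we assume Case 2. Let $\Omega$ denote the $\omega$-limit set of a trajectory. It is a compact subset of the open cube and consists of complete orbits. Wherever a smooth function attains its maximum or minimum over $\Omega$, its time derivative must vanish. Hence, on $\Omega$,

$$\begin{aligned}
g&=d&&\text{at extremes of } p \text{ or } \rho,\\
w&=\rho m&&\text{at extremes of } x,\\
\varepsilon(1-x)&=\rho n&&\text{at extremes of } y.
\end{aligned}\tag{4}$$

The minimum of $y$ shows that $y>\theta_2$ on $\Omega$. The maximum of $y$ shows that

$$\rho\ge k\sqrt\varepsilon\ \text{ on }\Omega\quad\Longrightarrow\quad w\ge w_0-O(\sqrt\varepsilon)\ \text{ on }\Omega.\tag{5}$$

The next lemma uses the following form of Fenichel's (1979) theorem. Consider a smooth system $\dot u=G(u,y,\delta)$, $\dot y=\delta G_1(u,y,\delta)$. Suppose that, for $y$ in a compact interval, $u_0(y)$ is a smooth family of hyperbolic sinks of $\dot u=G(u,y,0)$. For small $\delta$, there is then a locally invariant, normally attracting curve that converges in $C^1$ to the graph of $u_0$. It contains every invariant set lying in a fixed neighborhood of that graph.

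**LEMMA 3.** *There are a hyperbolic sink $E$ with $y=\theta_2+O(\varepsilon)$, and a hyperbolic saddle $F$ with one unstable eigenvalue and $w=O(\varepsilon)$. At both, $p,x\to1$ as $\delta\to0$. If $x\ge c+\eta$ on $\Omega$, then $\Omega=\{E\}$ or $\Omega=\{F\}$.*

*Proof.* Suppose $x\ge c+\eta$ on $\Omega$, so that $d\le-\eta/2$. At the minimum of $p$, (4) gives $1-p\le2\delta/\eta$. Thus $\rho\le2\delta$ on $\Omega$.

At the maximum of $y$, we have $\dot y=0$ and $\ddot y\le0$. By (1), $p(1-x)$ has nonpositive derivative there. Since $d<0$, we have $p'/p\ge-\rho$. Using (4),

$$0\ge\big(\log p(1-x)\big)'\ge-2\delta-xw+\frac{\varepsilon\kappa_1(x-\theta_1)}{n(y)}.$$

This first gives $w\ge-2\delta/c$, so that $n(y)\le C$. It then gives $w\ge k\varepsilon$. Since $y$ is maximal, $w\ge k\varepsilon$ throughout $\Omega$. At the minimum of $x$, (4) now gives $1-x=O(\delta/\varepsilon)$.

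The variables $U=(1-p)/\delta$ and $Z=(1-x)/\delta$ are therefore bounded on $\Omega$ independently of $\delta$. They satisfy

$$\dot U=pdU+p-\theta_0,\qquad \dot Z=-pxwZ+\kappa_1(x-\theta_1),\qquad \dot y=\delta y(1-y)(\varepsilon pZ-n).$$

At $\delta=0$ and $y<\bar y$, the first two equations have the sink
$$U_0=\frac{1-\theta_0}{1-c},\qquad Z_0(y)=\frac{\kappa_1(1-\theta_1)}{w}.$$
The function $\varepsilon Z_0-n$ has the sign of the quadratic

$$\varepsilon\kappa_1(1-\theta_1)\,y(1-y)-\kappa_2(y-\theta_2)(h-Ay).$$

This has two simple roots in $(\theta_2,\bar y)$, one within $O(\varepsilon)$ of each endpoint, and is negative between them.

Apply Fenichel's theorem over a compact subinterval of $(0,\bar y)$ whose interior contains both roots and $[\theta_2,\bar y-k\varepsilon/A]$. On the resulting curve there are exactly two rest points. The lower root gives the sink $E$, and the upper root gives the saddle $F$.

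Differentiating $U-U_0$ and $Z-Z_0(y)$ at their extremes over $\Omega$ shows that both tend to zero uniformly with $\delta$. Hence $\Omega$ lies on the curve. Every orbit in $\Omega$ other than $F$ then converges to $E$. So either $\Omega=\{F\}$, or $\Omega$ contains the sink $E$ and equals $\{E\}$. ∎

## 4. Where Do the Trajectories Go?

Without noise, the following function would be constant along trajectories:

$$K=\varepsilon\log x+\Phi(y),\qquad \Phi(y)=\int_y^{\bar y}\frac{h-Az}{z(1-z)}\,dz.$$

With noise, (2) gives

$$K'=\rho\big(wn-\varepsilon(1-x)m\big).\tag{6}$$

We have $\Phi\ge2w^2/A$ everywhere, and $\Phi=O(w^2)$ near $\bar y$. So there are constants $k_1,k_2$ such that

$$K\ge\varepsilon\ \Rightarrow\ |w|\ge k_1\sqrt\varepsilon,\qquad\quad x\ge\tfrac{\theta_1}{2},\ |w|\ge k_2\sqrt\varepsilon\ \Rightarrow\ K>\varepsilon.\tag{7}$$

Define the open set $\mathcal S=\{x>\theta_1/2,\ w>0,\ K>\varepsilon\}$.

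**LEMMA 4.** *Every trajectory that enters $\mathcal S$ converges to $E$.*

*Proof.* On the closure of $\mathcal S$ we have $w\ge k_1\sqrt\varepsilon$. At a boundary point with $x=\theta_1/2$, it follows that $x'>0$. At one with $K=\varepsilon$, (7) gives $w<k_2\sqrt\varepsilon$, so $n(y)\ge n(\bar y)/2$. Since $(1-x)m\le\kappa_1$, (6) gives $K'>0$ there. Thus $\mathcal S$ is forward invariant.

Put
$$\rho_1=\frac{k_1\sqrt\varepsilon}{2m(\hat x)},\qquad \mathcal A=\{\rho<\rho_1,\ x>c-\theta_0\rho_1/2\}.$$
In $\mathcal S$, whenever $\rho\le\rho_1$ and $x\le\hat x$, we have $w-\rho m\ge k_1\sqrt\varepsilon/2$. Whenever $\rho=\rho_1$ and $x\ge c-\theta_0\rho_1/2$, we have $d\le\theta_0\rho_1/2+2\varepsilon<g$, so $\dot\rho<0$.

A trajectory in $\mathcal S\cap\mathcal A$ therefore stays there, and eventually $x$ remains above $\hat x$. By Lemma 3 it converges to $E$, since $w=O(\varepsilon)$ at $F$.

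It remains to show that the trajectory enters $\mathcal A$. Suppose the minimum of $\rho$ over $\Omega$ is at most $\rho_1/4$. At that point $d=g\le\theta_0\rho_1/4$, so the point lies in the open set $\mathcal A$, and we are done.

Otherwise $\rho>\rho_1/4$ on $\Omega$, and (5) applies. Let $\underline x$ be the minimum of $x$ over $\Omega$. Applying (4) at the maximum of $\rho$ gives
$$\theta_0\rho\le c-\underline x+3\varepsilon\quad\text{on }\Omega.$$
In particular, $\underline x<c$. At the minimum of $x$, we then obtain

$$w_0-O(\sqrt\varepsilon)\le w=\rho\,m(\underline x)\le f(\underline x)+O(\varepsilon)\le T+O(\varepsilon).$$

This contradicts Case 2. ∎

The next three lemmas concern a trajectory that never enters $\mathcal S$.

**LEMMA 5.** *On its limit set $\Omega$, we have $x\ge c-O(\sqrt\varepsilon)$, $|w|\le k_2\sqrt\varepsilon$, and $\rho=O(\sqrt\varepsilon)$.*

*Proof.* Put $\rho_2=2k_2\sqrt\varepsilon/m(c)$, $\ell=c-3\theta_0\rho_2$, and $\mu=m(\ell)$. Then $\mu\rho_2\ge k_2\sqrt\varepsilon$. If $x\le\ell$, then $d\ge2\theta_0\rho_2$, and so (3) gives

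$$x\le\ell,\ \rho\le\rho_2\quad\Longrightarrow\quad\dot\rho\ge(\rho-\delta)\theta_0\rho_2>0.\tag{8}$$

The trajectory cannot remain in $\{x\le\ell\}$ from some time on. If it did, (8) at the minimum of $\rho$ would give $\rho>\rho_2$ on $\Omega$. Then (5) would give $w\ge w_0/2$, and (4) would give $x>\theta_1$. This would put $\Omega$ inside $\mathcal S$.

Nor can there be an interval $[t_1,t_2]$ with $x=\ell$ at its ends and $x<\ell$ inside. On such an interval, $w\le\mu\rho$ at $t_1$ and $w\ge\mu\rho$ at $t_2$. The state at $t_2$ is outside $\mathcal S$, so (7) gives $\rho(t_2)<\rho_2$. By (8), $\rho<\rho_2$ on the whole interval.

Consider any time in the interval at which $w=\mu\rho$. Then $y<\bar y$, and there are two possibilities.

- If $\rho\le\varepsilon^2$, then $\varepsilon(1-x)>\rho n$, so $\dot w<0<\dot\rho$.
- If $\rho>\varepsilon^2$, then $\dot w\le A\kappa_2\delta$, while $\dot\rho\ge(\varepsilon^2-\delta)\theta_0\rho_2$.

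For small $\delta$, $w-\mu\rho$ thus has negative derivative at each of its zeros. It is therefore negative at $t_2$, a contradiction.

It follows that eventually $x\ge\ell$. By (7), we then have $w<k_2\sqrt\varepsilon$, and both $m$ and $n$ are positive.

The trajectory cannot remain in $\{w\le0\}$, since (4) would then give $m\le0$ at the minimum of $x$. So every sufficiently late spell with $w<0$ begins at $w=0$, where $K<0$. By (6), $K$ decreases during the spell. Hence $|w|<k_2\sqrt\varepsilon$ by (7).

Finally, at the maximum of $\rho$ over $\Omega$, either $\rho<2\delta$ or $\theta_0\rho\le d+2\delta\le C\sqrt\varepsilon$. ∎

**LEMMA 6.** *Either $x\ge c+\eta$ on $\Omega$, or else $x\le c+\eta$ and $1-p\ge e^{-C/\sqrt\varepsilon}$ on $\Omega$.*

*Proof.* By Lemma 5, $|x'|\le C_1\sqrt\varepsilon$ on $\Omega$. Let $\mathcal B$ be the part of $\Omega$ where $p\ge\frac12$ and $x\le\hat x$. There $\rho\le2\delta$, so (2) gives $w'\le-k\varepsilon$. Since $|w|\le k_2\sqrt\varepsilon$,

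$$\text{each visit to }\mathcal B\text{ lasts an }s\text{-time of at most }C\varepsilon^{-1/2}.\tag{9}$$

We claim that $x'>0$ at every point of $\Omega$ with $x=c+\eta$. Suppose instead that an orbit in $\Omega$ has $x=c+\eta$ and $x'\le0$ at $s=0$. Then $x\ge c+\eta/2$ on $[-s_0,0]$, where $s_0=\eta/(2C_1\sqrt\varepsilon)$.

Whenever $\Lambda\le1/\varepsilon$, we have $g\ge-\delta e^\Lambda\ge-\varepsilon$. At such times $\Lambda'\ge-C\sqrt\varepsilon$, and $\Lambda'\ge\eta/4$ if also $s\in[-s_0,0]$. Therefore

$$\Lambda(0)\ge\min\{1/\varepsilon,\ \eta s_0/4\}=\varepsilon^{-1/10}/(8C_1).$$

It follows that $\Lambda\ge1$, and hence $p>\frac12$, on an interval $[0,s_1]$ with $s_1=k\varepsilon^{-3/5}$.

At $s=0$ we have $w\le\rho m\le C\delta$. As long as the orbit remains in $\mathcal B$, $w$ decreases, and so $x'\le C\delta$. For small $\delta$, $x$ cannot reach $\hat x$ by time $s_1$. The orbit thus stays in $\mathcal B$ throughout $[0,s_1]$, contrary to (9). This proves the claim.

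By compactness, the original trajectory eventually crosses the level $c+\eta$ only upward. So $\Omega$ lies on one side of that level. If it lies below, then $\Lambda'\le\theta_0\rho-d\le1$ on $\Omega$, and (9) gives $\Lambda\le\log2+C\varepsilon^{-1/2}$. ∎

The last lemma rules out recurrent bursts of investment. The integral terms in its Lyapunov function follow the Lur'e–Postnikov construction from control theory.

**LEMMA 7.** *In the second alternative of Lemma 6, $\Omega=\{Q\}$.*

*Proof.* Both on $\Omega$ and at $Q$, we have $x=c+o(1)$ and $y=\bar y+o(1)$. Measure deviations from $Q$ by

$$r=\rho-\rho_Q,\qquad D=d-d_Q,\qquad V=-\frac1{\kappa_2}\log\frac{y-\theta_2}{y_Q-\theta_2},\qquad \tilde g=g-g_Q.$$

Then
$$x-x_Q=-(1+O(\varepsilon))D+O(\varepsilon)V,\qquad w-w_Q=(\kappa_2w_0+o(1))V.$$
The quantity $R=r^2+V^2+\varepsilon D^2$ vanishes only at $Q$.

From (2) we have the exact equations

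$$\begin{aligned}
V'&=\rho-\varepsilon(1-x)/n(y),\\
x'&=x(1-x)\big[(w-w_Q)-r\,m(x)-\rho_Q\big(m(x)-m(x_Q)\big)\big],\\
D'&=-(1-by)x'+b(1-x)\kappa_2(y-\theta_2)V'.
\end{aligned}$$

Introduce the positive constants $\sigma=\kappa_1(c-\theta_1)$, $\alpha=c(1-c)\kappa_2w_0$, and $\gamma=1/n(\bar y)$. Since $Q$ is a rest point and $\rho_Q=O(\varepsilon)$, we obtain

$$\begin{aligned}
V'&=r-(\gamma+o(1))\,\varepsilon D+O(\varepsilon)V,\\
D'&=(\sigma+o(1))\,r-(\alpha+o(1))V+O(\varepsilon)D,\\
\Lambda'&=\tilde g-D.
\end{aligned}\tag{10}$$

The coefficient of $r$ in the first line is exactly one, which is the reason for our choice of $V$.

A direct calculation gives

$$\tilde g=r\left[\theta_0+\frac{(1-\theta_0)\,p\,p_Q}{(1-p)(1-p_Q)}\right].$$

Here $p_Q=O(\delta/\varepsilon)$ and $1-p\ge e^{-C/\sqrt\varepsilon}$. For small $\delta$ the bracket is at most one, so $r\tilde g\le r^2$.

The quantities $r$, $\tilde g$, $\rho$, and $\Lambda$ depend on $p$ alone. We may therefore define functions of the state by

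$$W_1=rD+\frac\alpha2V^2-\int_{p_Q}^{p}\tilde g\,d\rho,\qquad W_2=\frac\sigma2V^2-DV-\int_{p_Q}^{p}r\,d\Lambda .$$

Since $\rho$ decreases and $\Lambda$ increases with $p$, we have $\rho'\Lambda'\le0$. Also, $\varepsilon|rD|$ and $\varepsilon|VD|$ are at most $\sqrt\varepsilon R$. Thus (10) gives

$$W_1'=-\rho'\Lambda'+rD'+\alpha VV'\ge\sigma r^2-o(1)R.$$

In the derivative of $W_2$, the terms in $rD$ cancel exactly:

$$\begin{aligned}
W_2'&=\sigma VV'-D'V-DV'-r(\tilde g-D)\\
&\ge\alpha V^2+\gamma\varepsilon D^2-r^2-o(1)R.
\end{aligned}$$

Hence $W=(2/\sigma)W_1+W_2$ satisfies $W'\ge kR$ on $\Omega$.

At the maximum and minimum of $W$ over $\Omega$ we have $W'=0$, so both are attained at $Q$. Then $W$ is constant on $\Omega$, and $R=0$ throughout $\Omega$. ∎

*Proof of Proposition 1.* Case 1 is contained in Lemma 2. In Case 2, a trajectory that enters $\mathcal S$ converges to $E$ by Lemma 4. Any other trajectory converges to $E$, $F$, or $Q$ by Lemmas 3, 6, and 7. In particular, there are no other rest points. By Lemmas 2 and 3, the stable manifolds of $Q$ and $F$ have dimensions one and two, and so have measure zero. ∎

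## 5. The Ultralong Run

We now replace each population by $M$ agents, using a continuous-time version of the aspiration model in Section 6 of Gale *et al.* (1995). Fix a number $\Pi$ above all payoffs. An agent with expected payoff $\pi$ becomes dissatisfied at rate $\Pi-\pi$, and then copies a random member of his population. Agents in population $i$ also redraw their actions from the mistake distribution at rate $\delta_i$, where $(\delta_0,\delta_1,\delta_2)=(\delta,\kappa_1\delta,\kappa_2\delta)$.

Write $z=(p,x,y)$. Let $\pi_i^+$ be the expected payoff to the action whose share is $z_i$, and $\pi_i^-$ the payoff to the other action. Then $z_i$ rises and falls by $1/M$ at the respective rates

$$M(1-z_i)\big[(\Pi-\pi_i^-)z_i+\delta_i\theta_i\big],\qquad Mz_i\big[(\Pi-\pi_i^+)(1-z_i)+\delta_i(1-\theta_i)\big].$$

This Markov chain $X(t)$ is irreducible, and its expected motion is (1). Let $\mu_M$ be its stationary distribution.

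**PROPOSITION 2.** *Under the assumptions of Proposition 1, in Case 2, the mass of $\mu_M$ outside any neighborhood of $E$ tends to zero exponentially in $M$. Consequently, as $M\to\infty$ and then $\delta\to0$, the stationary probability of the outcome (In, $H$) tends to one.*

*Proof.* The argument is of the usual Freidlin–Wentzell type (cf. Benaïm (1998)). Constants may now depend on $\varepsilon$ and $\delta$.

We use a standard estimate for chains with jumps of size $1/M$, total rate $O(M)$, and expected motion that is Lipschitz in the state and possibly time-dependent. On a fixed time interval, the probability of straying a fixed distance from the solution of the differential equation is at most $Ce^{-kM}$, uniformly in the initial state. This follows from the exponential martingale inequality and Gronwall's lemma (see Darling and Norris (2008)).

Let $B$ be a ball about $E$ whose closure lies in the basin of $E$, and let $B'$ be the ball of half the radius. Choose $\tau$ so that the flow maps $B$ into $B'$ at all times $t\ge\tau$. From any state in $B$, the probability that $X(\tau)\notin B$ is then at most $C_0e^{-k_0M}$.

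Fix a small $\zeta>0$, and let $z(t)$ be any trajectory. Since the basin is dense, there are arbitrarily small vectors $v$ with $z(1)+v$ in the basin. For such a $v$, the path $z(t)+tv$ solves (1) on $[0,1]$ with each $\theta_i$ replaced by $\theta_i+u_i(t)$, where $|u_i|\le\zeta$. Put $u=0$ after time 1.

The basin is open, so the same control works for nearby initial states. By compactness, there is an integer $j$ such that, from every state, one of finitely many such controls leads into $B'$ at time $j\tau$.

For large $M$, the chain with the corresponding mistake probabilities is in $B$ at time $j\tau$ with probability at least $\frac12$. Its rates differ from the original rates by factors $1+O(\zeta)$, and only during $[0,1]$. The relative entropy $\mathcal H$ of its law $\tilde{\mathbb P}$ with respect to the original law $\mathbb P$ is therefore at most $C\zeta^2M$, with $C$ independent of $\zeta$.

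Every event $G$ satisfies $\tilde{\mathbb P}(G)\log(1/\mathbb P(G))\le\mathcal H+\log2$. From every initial state, we thus have

$$\mathbb P\big(X(j\tau)\in B\big)\ge\tfrac14e^{-2C\zeta^2M}.$$

In the stationary chain, the probability of being outside $B$ at time $0$ and inside at time $j\tau$ equals that of the reverse. Hence

$$\tfrac14e^{-2C\zeta^2M}\,\mu_M(B^c)\le jC_0e^{-k_0M}.$$

Choose $\zeta$ with $2C\zeta^2<k_0$. The last assertion follows because $px\to1$ at $E$ as $\delta\to0$. ∎

## 6. Can One Go Further?

One might hope to find a game in which no rest point corresponds to backward induction, or to obtain our result with only two binary moves. Neither is possible.

Consider a finite game of perfect information without chance moves and with at least two actions at each node. Call it *generic* if the mover at each node has distinct payoffs at the terminal nodes that follow. Assign a population to each node $i$, with dynamics

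$$\dot z_{ia}=z_{ia}(\pi_{ia}-\bar\pi_i)+\delta_i(\theta_{ia}-z_{ia}).$$

Here $\pi_{ia}$ is the expected payoff to action $a$, $\bar\pi_i$ is the population average, and $\theta_i$ is a fixed distribution with full support.

The following bound uses a standard index argument (cf. Ritzberger (1994)) and the familiar fact that mutation makes the divergence negative (cf. Bauer *et al.* (2019)).

**PROPOSITION 3.** *Fix a generic game and $\xi\in(0,\frac12)$. For all sufficiently small positive noise levels, there is a rest point at which the backward-induction outcome has probability greater than $1-\xi$. Its stable manifold has dimension at least one. If the game has only two nodes, both binary, the rest point can be chosen asymptotically stable.*

*Proof.* Rest points are interior and satisfy $\pi_{ia}-\bar\pi_i<\delta_i$. As the noise vanishes, their limits are therefore Nash equilibria of the game with a separate agent at each node.

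Such an equilibrium has a deterministic outcome. Otherwise, the mover at a last reached node at which mixing occurs would be indifferent between two terminal nodes. So for small noise, no rest point gives the backward-induction outcome a probability in $[\xi,1-\xi]$.

Let $\mathcal O$ be the set of states at which this probability exceeds $\frac12$. By homotopy invariance, the total index of the rest points in $\mathcal O$ is the same for all small positive noise levels. We normalize the index so that a sink counts $+1$.

To compute the total, note that $z_{ia}\ge\delta_i\theta_{ia}/(C+\delta_i)$ at any rest point, where $C$ bounds payoff differences. The probability of reaching a node is thus bounded below in terms of the noise levels at its predecessors. Working from the root, choose each $\delta_i$ very small relative to this bound.

At every rest point, each population then nearly optimizes conditional on its node being reached. By induction from the end of the game, all rest points are near the backward-induction profile, and hence in $\mathcal O$. Their total index is $+1$, because the vector field points inward. So $\mathcal O$ contains a rest point for all small noise levels.

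Now fix a reference action $0$ at each node and use the coordinates $u_{ia}=\log(z_{ia}/z_{i0})$. Then

$$\dot u_{ia}=\pi_{ia}-\pi_{i0}+\delta_i\Big(\frac{\theta_{ia}}{z_{ia}}-\frac{\theta_{i0}}{z_{i0}}\Big).$$

The payoffs $\pi_{ia}$ do not depend on $z_i$, so $\partial\dot u_{ia}/\partial u_{ia}<0$. Every rest point therefore has negative trace, and hence a stable manifold of positive dimension.

With two binary nodes, the rest-point equation for each population expresses its state as an analytic function of the other's. Rest points thus correspond to fixed points of an analytic map from $[0,1]$ into $(0,1)$, and are finite in number. One of those in $\mathcal O$ has positive index. Since its trace is negative, it is either a hyperbolic sink or has one negative and one zero eigenvalue. In the latter event, positive index means that it attracts along its one-dimensional center manifold. It is asymptotically stable in both events. ∎

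Some restriction on mistakes is also unavoidable in our game. If $\theta_2>\bar y$ and $\theta_1<c-2\varepsilon$, then (4) gives in turn $w<0$, $x<\theta_1$, and $p=O(\delta)$ on every limit set. Part (ii) of the Corollary therefore cannot hold with a single game for all noise specifications.

## 7. Conclusion

Noise can do more than protect an imperfect equilibrium that has already been reached. In a game with three binary moves, it can lead there from almost every initial condition and keep a large population there in the ultralong run. The backward-induction outcome is left with a single curve of initial conditions, which is the least that any generic game permits.

The result has limits. It requires a small low offer, and our bound on $\delta$ is far too conservative to be applied to laboratory data. It relies on mistakes that push rarely tested responders toward a fixed mixture, an assumption that Akdeniz and van Veelen (2023) criticize. It also treats investing and responding as separately learned decisions. We do not know whether a perfect-information example exists with just two populations that learn complete strategies.
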